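# Exactly adaptive allocation by regret forecasting in a bandit problem with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-armed bandit problem with $d$-dimensional covariates and horizon $N$. The errors are Gaussian with known variance, and the covariate density is known and bounded away from zero and infinity. The mean rewards have a known bound and are Hölder, with unknown exponent $\kappa\in(0,1]$ and unknown radius. We construct one allocation rule whose maximal regret is $1+o(1)$ times the minimax regret on every such Hölder ball. The balls are subject to neither a self-similarity nor a margin condition. The result follows from an oracle inequality with leading constant one. Given any $\exp\{o(N^{d/(d+2)})\}$ user-specified rules, our rule matches the best of those that act separately on bins of width $O(N^{-1/(2\kappa+d)})$, up to a term of smaller order than the minimax regret. It does so by forecasting the regret of every candidate from a short randomized experiment, without running any candidate.

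**MSC subject classifications:** Primary 62G08; secondary 62L05, 62C12.

**Keywords and phrases:** Contextual bandit problem, exact adaptation, compound decision, deconvolution, oracle inequality.

## 1. Introduction

In the multi-armed bandit problem with covariates (MABC), a player sees a covariate, pulls an arm, and observes the reward of that arm only. The problem goes back to Woodroofe (1979), and its nonparametric form to Yang and Zhu (2002). When the Hölder smoothness of the mean rewards is known, the minimax rate of the regret follows from Rigollet and Zeevi (2010) and Perchet and Rigollet (2013).

Qian and Yang (2016) took up two issues left by this theory. The first is that the smoothness is unknown. They estimate it by Lepski's method under a self-similarity condition, and lose a logarithmic factor. The second is that rules with the same rate can behave very differently. Their algorithm lets the user choose a regression method and randomization probabilities. These choices do not affect the rate, but the probabilities alone change the regret by factors of up to about eight in their simulations. A theory of rates cannot say how to make such choices.

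Later work has concentrated on the first issue. Gur, Momeni and Wager (2022) show that adaptation can be impossible over classes with a positive margin exponent, and they reduce the logarithmic loss under self-similarity. Cai, Cai and Li (2024) and Ma and Cai (2025) treat transfer learning and single-index rewards, again with self-similarity and logarithmic losses. For the second issue there are general methods of combining bandit algorithms (Agarwal et al., 2017). Their guarantees deteriorate polynomially in the number of candidates, and model selection for general policy classes has an unavoidable cost (Marinov and Zimmert, 2021).

We show that, with Gaussian errors and a known covariate distribution, both issues can be resolved at no first-order cost in the following sense.

* For Hölder balls with $0<\kappa\le1$ and no margin restriction, one rule attains the minimax regret *including its constant*, for all exponents and radii at once (Theorem 5.2). Self-similarity is not needed.
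* The user may supply a subexponential library of arbitrary rules. On every instance, our rule matches the best member that is local at the minimax bin width, up to a remainder of smaller order than the minimax regret (Theorem 5.1).

To our knowledge, exact asymptotic minimaxity has not previously been obtained for an adaptive rule in a nonparametric bandit problem. The adaptive results cited above allow an unknown covariate distribution, non-Gaussian rewards and margin conditions, which we do not cover.

The closest results in spirit concern estimation. Efromovich and Pinsker (1984) obtained exact adaptation over Sobolev balls, and Zhang (2005) did so over Besov balls using the compound decision theory of Robbins (1951). We also view the bins as many parallel problems. The new obstacle is that an allocation rule must be chosen *before* almost all of the data arrive. Trying a candidate in some bins does not help, since its performance there is known only at the end of the game. We overcome this by deconvolution. Earlier empirical Bayes work on bandits includes offline tuning over a distribution of instances (Hsu et al., 2019) and estimation after many adaptive experiments (Adusumilli, Gu and Tao, 2026). The idea that a value can be estimated from fewer data than are needed to attain it appears, for linear models, in Foster, Krishnamurthy and Luo (2019) and Kong, Valiant and Brunskill (2020).

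Section 2 sets up the problem. Sections 3 and 4 describe the algorithm and its bin width selector. Section 5 states the regret bounds and section 6 discusses them. All proofs are in Appendix A.

## 2. Problem setup

There are $l\ge2$ arms, with $l$ and $d$ fixed. In round $n\le N$ the player sees $X_n\in[0,1]^d$, pulls $I_n$ and receives $f_{I_n}(X_n)+\xi_n$. Rules may be randomized and may depend on $N$.

**Assumption 2.1.** *The $X_n$ are i.i.d. from a known distribution $P_X$ whose density lies between constants $0<\underline c\le\overline c$.*

**Assumption 2.2.** *The $\xi_n$ are i.i.d. $N(0,1)$ and independent of the covariates.*

Let $\|\cdot\|$ be the sup-norm and fix a known $w>0$. For $0<\kappa\le1$ and $\rho>0$, let $\mathcal F(\kappa,\rho)$ be the set of $f=(f_1,\dots,f_l)$ with $|f_i|\le w$ and $|f_i(x)-f_i(x')|\le\rho\|x-x'\|^\kappa$. With $f^*=\max_i f_i$, define
$$R_N(\eta,f)=E\sum_{n=1}^N\big(f^*(X_n)-f_{I_n}(X_n)\big),\qquad R_N^*(\kappa,\rho)=\inf_\eta\sup_{f\in\mathcal F(\kappa,\rho)}R_N(\eta,f).$$
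Put $h=N^{-1/(2\kappa+d)}$ and $\Delta=h^\kappa$. It is standard (see section A.3) that
$$R_N^*(\kappa,\rho)\asymp N\Delta=N^{(\kappa+d)/(2\kappa+d)}\ge N^{(d+1)/(d+2)}\ge N^{2/3}.\tag{2.1}$$

Let $\mathcal B_j$ be the partition into dyadic bins of width $2^{-j}$, let $\mathcal B_j(x)$ be the bin containing $x$, and let $K_jf_i(x)=E[f_i(X)\mid X\in\mathcal B_j(x)]$. For a given bin $B$, write
$$\mu_i=E[f_i(X)\mid X\in B],\qquad \bar g_i=\max_k\mu_k-\mu_i,\qquad A_B(f)=E[f^*(X)\mid X\in B]-\max_k\mu_k .$$

**Definition 2.1.** A rule is *$j$-local* if, for each $B\in\mathcal B_j$, its decisions in $B$ depend only on the current time and covariate, the earlier data in $B$ with their times, and random numbers private to $B$.

A $j$-local rule is also $j'$-local for $j'\le j$. Any algorithm becomes $j$-local when a separate copy is run in each bin.

We use one published bound. For $l$ arms with 1-sub-Gaussian rewards and horizon $k$, the MOSS rule of Audibert and Bubeck (2009) has expected regret at most $39\sqrt{lk}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Rescaling and doubling give a rule that ignores the position of the covariate within a bin, and for which the expected sum of $\bar g_{I_n}$ over its first $k$ pulls is at most $C\sqrt k$, for every $k$. We call it the *basic rule*.

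## 3. Algorithm

The inputs are a finite library $\mathcal L_N$ of rules and a small number $\varepsilon>0$. Set
$$\delta=\varepsilon^{1/(8+4d)},\qquad a=\varepsilon^{-5-2d},\qquad m=\lceil1/\varepsilon\rceil,\qquad \lambda=a^32^{md}.$$

**Step 0.** Run the selector of section 4, which returns a level $\hat j$. The following steps run in parallel in all bins $B\in\mathcal B_{\hat j}$. Within a bin we write $n=n_B=NP_X(B)$.

**Step 1 (arm elimination, $\lfloor\varepsilon N\rfloor$ rounds).** Let $S$ be the largest integer with $l2^{S+2}\le\varepsilon n$, and let
$$\alpha_s=\varepsilon^{-1/4}\,2^{-S/2}\,2^{3(S-s)/4},\qquad -1\le s\le S.$$
In phase $s=0,\dots,S$, pull each active arm $2^s$ times in a fixed order. Then eliminate the arms whose phase average is more than $\alpha_s$ below the largest one. After phase $S$, pull a fixed active arm. The arms active at the end of the step are the *survivors*. Set $g_i=2\alpha_{s-1}$ if arm $i$ is eliminated in phase $s$, and $g_i=2\alpha_S$ if it survives. Set $b_i=\sqrt n/g_i$.

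**Step 2 (randomized allocation, $\lfloor\varepsilon N\rfloor$ rounds).** At each arrival in $B$, pull arm $i$ with probability $b_i/n$ and record the reward. With the remaining probability pull a survivor and record nothing. Let $\nu_i=\lfloor\underline c\,2^{-md}\varepsilon b_i/(4\overline c)\rfloor$. For each sub-bin $B'\subset B$ of level $\hat j+m$, let $\bar Y_{B',i}$ be the average of the first $\nu_i$ records of arm $i$ in $B'$. Put $y_B=(\sqrt{\nu_i}\,\bar Y_{B',i})_{B',i}$.

**Step 3 (forecasting).** The *candidates* are the $\hat j$-local members of $\mathcal L_N$ and an extra symbol $\pi_\emptyset$. Choose one candidate $\hat\pi$, common to all bins, that minimizes $\sum_Bu_{B,\pi}(y_B)$. The forecasts $u_{B,\pi}$ are defined below.

**Step 4 (remaining rounds).** In each bin run $\hat\pi$ afresh, with its clock reset, until it asks for an arm $i$ that it has already pulled $\lfloor b_i/\varepsilon\rfloor$ times in that bin. At that moment pull any arm, and *switch* to the basic rule for all later arrivals in the bin. The candidate $\pi_\emptyset$ switches at the outset.

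If a required sample is unavailable in Step 0 or Step 2, the algorithm continues arbitrarily.

To define the forecasts, let $\Phi_B(\pi,f)$ be the following quantity, computed for Step 4 run with candidate $\pi$:
$$\Phi_B(\pi,f)=E_f[\text{regret in }B\text{ before the switch}]+P_f(\text{switch})\,\big(nA_B(f)+C_0\sqrt n\big).\tag{3.1}$$
For a suitable $C_0=C_0(l,w)$, this bounds the expected regret of Step 4 in $B$. Under Assumptions 2.1 and 2.2 it is a known functional of $f$.

Let $\Theta_B$ be the set of measurable reward vectors $f'$ on $B$, bounded by $w$, such that

1. each $f'_i$ oscillates by at most $an^{-1/2}$ on $B$, and by at most $e^{-1/\sqrt\varepsilon}n^{-1/2}$ on each sub-bin;
2. $\bar g_i(f')\le g_i$ for all arms, and $\bar g_i(f')\ge g_i/8$ for the eliminated arms.

With $y(f')=(\sqrt{\nu_i}\,E[f'_i(X)\mid X\in B'])_{B',i}$, define
$$F_{B,\pi}(y)=\min\Big\{a^2\sqrt n,\ \inf_{f'\in\Theta_B}\big[\Phi_B(\pi,f')+\lambda\sqrt n\,\|y-y(f')\|\big]\Big\},\qquad u_{B,\pi}=F_{B,\pi}*\psi_{\varepsilon/\lambda}.\tag{3.2}$$
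Here $\psi_\gamma$ is the deconvolution kernel of Lemma A.1.

**Remark 3.1.** A single forecast is very noisy, because $y_B$ rests on far fewer data than the candidate would collect. Only its bias is small. The noise averages out over the bins.

## 4. Bin width selector

The selector applies the method of Lepski (1990) to $L_1$ distances between histograms. It estimates these distances by forced sampling in a few randomly chosen bins.

**Screening.** Pull uniformly random arms for $n_0=\lceil N^{3/5}\rceil$ rounds. Let $j_0$ be the largest level with $2^{j_0d}\le N^{1/10}$, and let $\zeta=(\log N)^{-10}$. In each bin of $\mathcal B_{j_0}$, the *leader* is the arm with the largest sample mean. Retain the arms whose sample mean is within $\zeta$ of the leader's. *Screened arm $i$* means arm $i$ where it is retained, and the leader elsewhere. Denote its mean reward by $\tilde f_i$, and for $j_0\le j<k$ put
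$$e_j(x)=\sum_i|\tilde f_i(x)-K_j\tilde f_i(x)|,\qquad\omega_j=Ee_j(X),\qquad L_{jk}=\sum_iE|K_k\tilde f_i(X)-K_j\tilde f_i(X)|.$$
Jensen's inequality and the triangle inequality give
$$L_{jk}\le\omega_j\le L_{jk}+\omega_k,\qquad\omega_j\le l\rho2^{-j\kappa}.\tag{4.1}$$

**Probing stages.** For $n=n_0,2n_0,4n_0,\dots$, as long as $n\le\varepsilon N$, run a stage of $n$ *pairs* of rounds. Define
$$\mathcal K_n=\{k:\ N^{1/3}/\log N\le2^{kd}\le n/\log^2N\},\qquad\Delta_{k,n}=(2^{kd}/n)^{1/2}.$$
The first round of each pair receives an independent uniform label in $\{1,\dots,l\}\times\{1,2\}$.

Fix $j<k$ in $\mathcal K_n$. Let $S_k$ be the largest integer with $2^{S_k}\le\underline c\,n2^{-kd}/(4l)$, and let $\sigma=2^{(1-S_k)/2}$. For $0\le s\le S_k$, average the reward of screened arm $i$ over the first $2^s$ rounds with label $(i,1)$ and covariate in $\mathcal B_k(x)$. Subtract the corresponding average for label $(i,2)$ and $\mathcal B_j(x)$, and call the difference $U_{i,s}(x)$. With $u=|\cdot|*\psi_\varepsilon$, put
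$$T_{-1}=0,\qquad T_s=\sum_i|U_{i,s}|\quad(0\le s<S_k),\qquad T_{S_k}=\sum_i\sigma u(U_{i,S_k}/\sigma).$$
At the start of the stage draw $Q_s=\lceil\log^6N\rceil2^{S_k-s}$ independent points $x_{s,q}$ from $P_X$. Following the multilevel Monte Carlo idea of Giles (2008), set
$$\hat L_{jk}=\sum_{s=0}^{S_k}\frac1{Q_s}\sum_{q=1}^{Q_s}(T_s-T_{s-1})(x_{s,q}).$$
A round is a *probe* if its reward enters some $\hat L_{jk}$. This is known before the arm is chosen, and the screened arm named by the label is then pulled. The stage ends by computing
$$j(n)=\min\{j\in\mathcal K_n:\ \hat L_{jk}\le2\Delta_{k,n}\text{ for all }k>j\text{ in }\mathcal K_n\}.$$

In the first stage the other rounds are played arbitrarily. In later stages, each bin of level $j(n/2)$ runs the basic rule on the second rounds of the pairs. In a first round that is not a probe, the bin pulls the arm that its basic rule would pull next, and discards the reward.

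**Output.** Using the last stage, let
$$\hat j=\min\{j\in\mathcal K_n:\ \hat L_{jk}\le\Delta_{j,N}/\delta+\delta\Delta_{k,N}\text{ for all }k>j\text{ in }\mathcal K_n\}.\tag{4.2}$$

We use the following convention here and in sections A.1 and A.2. Fix $t\ge1$. Statements are uniform over $\kappa\in[1/t,1]$ and $f\in\mathcal F(\kappa,t)$. They hold for $\varepsilon$ small given $t$, and $N$ large given $\varepsilon$ and $t$. Constants $C,c$ may depend on $t,d,l,w,\underline c,\overline c$, and $C_\varepsilon$ also on $\varepsilon$. The symbol $o(1)$ refers to $N\to\infty$, while $o_\varepsilon(1)$ denotes a deterministic bound that vanishes when first $N\to\infty$ and then $\varepsilon\to0$.

**Proposition 4.1.** *Under Assumptions 2.1 and 2.2, Step 0 has expected regret $o_\varepsilon(1)N\Delta$. With probability at least $1-1/N$, the ratio $\tau=2^{-\hat j}/h$ satisfies*
$$\tau\ge t,\qquad\omega_{\hat j}\le\big(\tau^{-d/2}/\delta+o_\varepsilon(1)\big)\Delta,\tag{4.3}$$
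*and for all $j\ge j_0$, $B\in\mathcal B_j$, $x\in B$ and $i$,*
$$f^*(x)-f_i(x)\le2\bar g_i+e_j(x).\tag{4.4}$$

Thus either the bins are within a bounded multiple of the minimax width, or the variation inside them is negligible. The selector does not estimate $\kappa$.

## 5. Regret analysis

Let $\mathcal L_N(b)$ be the set of rules in $\mathcal L_N$ that are $j$-local for some $j$ with $2^{-j}\le b$. A minimum over the empty set is $+\infty$.

**Theorem 5.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\log|\mathcal L_N|=o(N^{d/(d+2)})$. There is a sequence $\varepsilon_N\to0$ for which the algorithm $\hat\eta$ satisfies, for every $\kappa\in(0,1]$, $\rho>0$ and $H>0$,*
$$\sup_{f\in\mathcal F(\kappa,\rho)}\Big\{R_N(\hat\eta,f)-\min_{\pi\in\mathcal L_N(HN^{-1/(2\kappa+d)})}R_N(\pi,f)\Big\}\le o\big(N^{(\kappa+d)/(2\kappa+d)}\big).$$

For example, the library may contain binwise copies of the algorithm of Qian and Yang (2016), with many regression methods and fine grids of bin widths, bandwidths, thresholds and randomization probabilities. No regret guarantee is required of any member.

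The next result shows that restricting to local rules costs nothing at first order in the minimax sense.

**Proposition 5.1.** *Suppose Assumptions 2.1 and 2.2 hold. For every $\kappa\in(0,1]$, $\rho>0$ and $\beta>0$ there is $H$ such that, for all large $N$, some $j$-local rule $\pi$ with $h\le2^{-j}\le Hh$ satisfies*
$$\sup_{f\in\mathcal F(\kappa,\rho)}R_N(\pi,f)\le R_N^*(\kappa,\rho)+\beta N\Delta.$$

**Theorem 5.2.** *Under Assumptions 2.1 and 2.2 there is a rule $\hat\eta$, depending only on $N,d,l,w$ and $P_X$, such that for every $\kappa\in(0,1]$ and $\rho>0$,*
$$\lim_{N\to\infty}\ \frac{\sup_{f\in\mathcal F(\kappa,\rho)}R_N(\hat\eta,f)}{R_N^*(\kappa,\rho)}=1 .$$
*Given a library as in Theorem 5.1, one rule satisfies both this and the conclusion of Theorem 5.1.*

**Remark 5.1.** In the condition on $\log|\mathcal L_N|$, $o$ cannot be replaced by $O$. Take $\kappa=1$, and let the library consist of all fixed assignments of arms to bins of width about $\beta h$. Its log-size is $O(N^{d/(d+2)})$, and on each $f$ its best member has regret at most $C\rho\beta N\Delta$. For small $\beta$ this is below $R_N^*/2$, so no rule can satisfy the oracle inequality.

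## 6. Discussion

Qian and Yang (2016) relate adaptation in the MABC problem to adaptive confidence bands, which do not exist over full Hölder classes (Low, 1997). Our algorithm never needs to know which bins are rough. It needs only averages over bins, namely the $L_1$ roughness and the total regret of each candidate. These can be estimated with an error smaller than the resolution available in any single bin. This is why self-similarity can be dropped, and also why the leading constant is one.

The results have clear limits. The remainder in Theorem 5.1 is measured on the worst-case scale, so it can exceed the regret attainable under a margin condition. In particular, there is no conflict with Gur, Momeni and Wager (2022). The known covariate and error distributions are used to evaluate (3.1) for arbitrary rules. The construction is asymptotic and makes no claim to computational efficiency. Finally, we attain the minimax regret without computing its constant.

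## Appendix A: Lemmas and proofs

The first lemma is the deconvolution kernel construction of Stefanski and Carroll (1990). A related device is used for the $L_1$ norm by Lepski, Nemirovski and Spokoiny (1999).

**Lemma A.1.** *For each dimension $D$ and $\gamma>0$ there are a Schwartz function $\psi_\gamma$ on $\mathbb R^D$ and a constant $C_{D,\gamma}$ with the following property. If $F$ is $\Lambda$-Lipschitz and $u=F*\psi_\gamma$, then $u$ is $C_{D,\gamma}\Lambda$-Lipschitz, $|u-F|\le C_{D,\gamma}\Lambda$, and for a standard normal vector $Z$,*
$$|Eu(y+Z)-F(y)|\le\gamma\Lambda\quad\text{for all }y.$$

*Proof.* Take a real even Schwartz function $\varphi$ with integral one and compactly supported Fourier transform. Rescale it so that $\int\|z\||\varphi(z)|\,dz\le\gamma$. Define $\psi_\gamma$ by $\hat\psi_\gamma(s)=\hat\varphi(s)e^{|s|_2^2/2}$. It is a real Schwartz function with integral one, which gives the first two claims. Also $Eu(y+Z)=(F*\varphi)(y)$, which gives the third. □

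### A.1. Proof of Proposition 4.1

**Screening.** The oscillation of $f_i$ on a bin of level $j_0$ and the standard errors of the sample means are polynomially small in $N$. So with probability at least $1-N^{-2}$, each sample mean is within $\zeta/4$ of $f_i(x)$ throughout its bin. We work on this event. Every screened arm then has gap at most $2\zeta$, and every arm not retained has gap above $\zeta/2$. In particular, a best arm at $x$ is retained.

For a retained arm it follows that $f^*(x)-f_i(x)\le\bar g_i+e_j(x)$. For any other arm,
$$f^*(x)-f_i(x)\le\bar g_i+2t2^{-j\kappa}\le\bar g_i+\tfrac12\big(f^*(x)-f_i(x)\big).$$
This proves (4.4).

**Accuracy of the probes.** We claim that with probability at least $1-N^{-2}$, in all stages and for all $j<k$ in $\mathcal K_n$,
$$|\hat L_{jk}-L_{jk}|\le C\varepsilon\Delta_{k,n}.\tag{A.1}$$
For each label and each bin involved, the expected number of arrivals is at least $2^{S_k+1}\ge c\log^2N$. By Chernoff's bound, all samples are available except with probability smaller than any power of $1/N$. We may therefore extend the stage by fictitious rounds, and assign to every labelled round the reward it would give as a probe. For fixed $(j,k)$, the samples belonging to different labels or bins are then independent i.i.d. sequences, independent of the points $x_{s,q}$.

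Let $m_i=K_k\tilde f_i-K_j\tilde f_i$. We have $U_{i,S_k}(x)=m_i(x)+\sigma Z+r$, where $Z$ is standard normal and $Er^2\le\sigma^2t^22^{-2j\kappa}=o(\sigma^2)$. By Lemma A.1,
$$\Big|E\int T_{S_k}\,dP_X-L_{jk}\Big|\le(l\varepsilon+o(1))\sigma.$$
The integrals $\int_BT_{S_k}\,dP_X$, $B\in\mathcal B_j$, are independent. After centering they are sub-Gaussian with parameter $C_\varepsilon\sigma P_X(B)$. Hence, with probability $1-N^{-4}$, their sum is within $C_\varepsilon\sigma(2^{-jd}\log N)^{1/2}=o(\sigma)$ of its mean.

With probability $1-N^{-4}$ we also have $|U_{i,s}-m_i|\le C2^{-s/2}\sqrt{\log N}$ for all $i,s,x$. Then $|T_s-T_{s-1}|\le C_\varepsilon2^{-s/2}\sqrt{\log N}$. Condition on the samples and apply Hoeffding's inequality to the points $x_{s,q}$. With probability $1-N^{-4}$,
$$\Big|\hat L_{jk}-\int T_{S_k}\,dP_X\Big|\le\sum_sC_\varepsilon\frac{2^{-s/2}\log N}{\sqrt{Q_s}}\le\frac{C_\varepsilon\sigma}{\log N}.$$
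Since $\sigma\le C\Delta_{k,n}$, a union bound proves (A.1).

**Regret of Step 0.** A stage contains at most
$$\sum_{j<k}\sum_s2lQ_s2^s\le CnN^{-1/3}\log^9N$$
probes, each costing at most $2\zeta$. So the probes, the screening and the first stage together cost $o(N^{2/3})$.

Let $j'$ be the smallest level in $\mathcal K_n$ with $lt2^{-j'\kappa}\le\Delta_{j',n}$. It exists because the largest level qualifies. By (4.1) and (A.1), $j(n)\le j'$ and $\omega_{j(n)}\le4\Delta_{j',n}$.

In the next stage, by (4.4), the second rounds have expected regret at most
$$Cn(\omega_{j(n)}+\Delta_{j(n),n})\le Cn\Delta_{j',n}\le Cn^{(\kappa+d)/(2\kappa+d)}+C(nN^{1/3}/\log N)^{1/2}.$$
The same bound holds for the first rounds that are not probes. Indeed, the basic rules are in the same state in both rounds of a pair, and regret is nonnegative. Summing over the stages gives $C\varepsilon^{2/3}N\Delta+o(N^{2/3})$. The exceptional events contribute $O(1)$.

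**The selected level.** In the last stage $n>\varepsilon N/2$, so (A.1) gives $|\hat L_{jk}-L_{jk}|\le\delta\Delta_{k,N}$. If $2^{-j}=zh$, then $2^{-j\kappa}=z^\kappa\Delta$ and $\Delta_{j,N}=z^{-d/2}\Delta$. Levels with $z$ in a fixed compact subset of $(0,\infty)$ belong to $\mathcal K_n$ for large $N$.

Take $j$ with $t\le z<2t$. For small $\varepsilon$ we have $\omega_j\le\Delta_{j,N}/\delta$. So $j$ passes the test in (4.2), and $\tau\ge t$.

Next take $k$ with $\delta^{1/d}/2<2^{-k}/h\le\delta^{1/d}$, so that $k>\hat j$. By (4.1) and (4.2),
$$\omega_{\hat j}\le\Delta_{\hat j,N}/\delta+2\delta\Delta_{k,N}+\omega_k\le\big(\tau^{-d/2}/\delta+C\delta^{1/2}+lt\delta^{1/(td)}\big)\Delta.$$
This proves (4.3). □

### A.2. Proof of Theorem 5.1

The definitions in Step 1 give
$$\alpha_S\asymp\varepsilon^{-3/4}n^{-1/2},\qquad cn^{1/4}\le b_i\le C\varepsilon^{3/4}n,\tag{A.2}$$
with $b_i\asymp\varepsilon^{3/4}n$ for survivors. In particular, the probabilities in Step 2 sum to less than one.

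The next lemma analyzes successive elimination (Even-Dar, Mannor and Mansour, 2006) with thresholds chosen to avoid logarithmic factors.

**Lemma A.2.** *Run Step 1 in any bin, with $n$ sufficiently large given $\varepsilon$. There is a random variable $W=W_B\ge0$, independent of the later rounds, such that:*

(a) $P(W>0)+\sqrt n\,EW\le Ce^{-c/\sqrt\varepsilon}$;

(b) *$\bar g_i\le g_i+W$ for all arms, and if $W=0$ then $\bar g_i\ge g_i/8$ for the eliminated arms.*

*Moreover, the expected sum of the gaps $\bar g_i$ over the pulls of Step 1 in the bin is at most $C\varepsilon^{1/4}\sqrt n$.*

*Proof.* Draw the samples of all arms and phases in advance, independently of the arrival times. Let $\xi_{i,s}$ be the phase-$s$ average of arm $i$ minus $\mu_i$. Define
$$W_s=\sum_i|\xi_{i,s}|\,I(|\xi_{i,s}|>\alpha_s/4),\qquad W=2\sum_sW_s+2wI(\text{fewer than }\varepsilon n/2\text{ arrivals}).$$
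The variable $\xi_{i,s}$ is sub-Gaussian with parameter $C2^{-s/2}$, and $2^{s/2}\alpha_s=\varepsilon^{-1/4}2^{(S-s)/4}$. Therefore
$$P(W_s>0)+2^{s/2}EW_s\le C\exp\big(-c2^{(S-s)/2}/\sqrt\varepsilon\big).$$
Summing over $s$, with $2^S\asymp\varepsilon n$ and Chernoff's bound for the arrivals, gives (a).

With at least $\varepsilon n/2$ arrivals all phases are completed, and otherwise (b) is trivial. If $W_s=0$, the best active arm survives phase $s$. If $W_s>0$, the empirical leader survives, and its mean is within $2W_s$ of the best active mean. Any arm surviving phase $s$ is within $3\alpha_s/2+2W_s$ of the best mean active in that phase. It therefore has $\bar g_i\le2\alpha_s+W$. Since $\alpha_{-1}\ge w$ for large $n$, the first part of (b) follows. If $W=0$ and arm $i$ is eliminated in phase $s$, then $\bar g_i\ge\alpha_s/2\ge g_i/8$.

Finally, the expected sum of gaps is at most $l\sum_s2^{s+1}\alpha_{s-1}+2\varepsilon n\alpha_S+nEW\le C\varepsilon^{1/4}\sqrt n$. □

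**Lemma A.3.** *For every candidate $\pi$ and every $f\in\Theta_B$,*
$$|F_{B,\pi}(y(f))-\Phi_B(\pi,f)|\le\varepsilon\sqrt n.$$

*Proof.* Let $f,f'\in\Theta_B$ and $z=\max_i\sqrt{b_i}\sup_B|f_i-f'_i|$. We first show that
$$\Phi_B(\pi,f)\le a^2\sqrt n,\qquad|\Phi_B(\pi,f)-\Phi_B(\pi,f')|\le a^2z\sqrt n.\tag{A.3}$$
Write $\Phi_B(\pi,f)=E_f\ell_f$, where $\ell_f$ is the function of the trajectory up to the switch given by (3.1). Arm $i$ is pulled at most $b_i/\varepsilon$ times on this trajectory, and its gap is at most $g_i+2an^{-1/2}$. Also $A_B(f)\le an^{-1/2}$. Hence $0\le\ell_f\le Ca\sqrt n/\varepsilon$.

By the chain rule, the Kullback–Leibler divergence between the laws of the trajectory under $f$ and $f'$ is at most
$$\sum_i\frac{b_i}{\varepsilon}\cdot\frac{z^2}{2b_i}=\frac{lz^2}{2\varepsilon}.$$
Pinsker's inequality gives $|E_f\ell_f-E_{f'}\ell_f|\le Ca\varepsilon^{-3/2}z\sqrt n$.

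Put $G_i=\sqrt n\,g_i\ge1$, so that $b_i=n/G_i$ and $|f_i-f'_i|\le z\sqrt{G_i/n}$. Consider an arm that is best at some point of $B$, or best on average, under $f$ or under $f'$. For that reward vector it has $\bar g_i\le2an^{-1/2}$. By condition 2 and (A.2), it has $G_i\le16a$. Consequently $f^*$ and $\max_i\mu_i$ each change by at most $4z\sqrt{a/n}$ between $f$ and $f'$. On every trajectory,
$$|\ell_f-\ell_{f'}|\le\sum_i\frac n{\varepsilon G_i}\cdot\frac{z(4\sqrt a+\sqrt{G_i})}{\sqrt n}+8z\sqrt{an}\le Cz\sqrt{an}/\varepsilon.$$
This proves (A.3).

By condition 1, $z\le\max_i\sqrt{b_i/\nu_i}\,\|y(f)-y(f')\|+2e^{-1/\sqrt\varepsilon}$. Also $a^2\sqrt{b_i/\nu_i}\le\lambda$. So (3.2) and (A.3) give
$$\Phi_B(\pi,f)-2a^2e^{-1/\sqrt\varepsilon}\sqrt n\le F_{B,\pi}(y(f))\le\Phi_B(\pi,f),$$
where the upper bound comes from taking $f'=f$. □

For the rest of this section, condition on an outcome of Step 0 satisfying (4.3) and (4.4). The other outcomes contribute $O(1)$ to the regret. Each $n_B\ge\underline c\Delta^{-2}$ is at least a positive power of $N$. The Cauchy–Schwarz inequality and (4.4) give
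$$\sum_B\sqrt{n_B}\le\tau^{-d/2}N\Delta\le N\Delta,\qquad\sum_Bn_BA_B(f)\le N\omega_{\hat j}.\tag{A.4}$$
The Hölder bound on the oscillation of $f_i$ over $B$ is
$$t2^{-\hat j\kappa}\le C\tau^{1+d/2}n_B^{-1/2}.\tag{A.5}$$
Write $\Phi(\pi)=\sum_B\Phi_B(\pi,f)$.

**Lemma A.4.** *If $\tau\le\varepsilon^{-4}$, then $E\Phi(\hat\pi)\le\min_\pi E\Phi(\pi)+o_\varepsilon(1)N\Delta$, where the minimum is over the candidates.*

*Proof.* Condition also on Step 1 and the variables $W_B$. By (A.2) and Chernoff's bound, all records needed in Step 2 are available with probability at least $1-N^{-2}$. At a cost of $o(1)$, we may extend that step by fictitious rounds. The $y_B$ are then independent. Moreover, $y_B=y(f)+Z+r$, with $Z$ standard normal and $E\|r\|\le C_\varepsilon2^{-\hat j\kappa}=o(1)$.

The function $F_{B,\pi}$ is $\lambda\sqrt{n_B}$-Lipschitz, so Lemma A.1 gives
$$|Eu_{B,\pi}(y_B)-F_{B,\pi}(y(f))|\le2\varepsilon\sqrt{n_B},\qquad|u_{B,\pi}|\le C_\varepsilon\sqrt{n_B}.$$
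Since $\sum_Bn_B=N$, Hoeffding's inequality and (2.1) give
$$E\max_\pi\Big|\sum_B\big(u_{B,\pi}(y_B)-Eu_{B,\pi}(y_B)\big)\Big|\le C_\varepsilon\sqrt{N\log(2|\mathcal L_N|+2)}=o(N\Delta).$$

It remains to compare $F$ with $\Phi$. By (A.5), the oscillation of $f_i$ is at most $an^{-1/2}$ on $B$ and at most $a2^{-m/t}n^{-1/2}$ on each sub-bin. So condition 1 holds. If $W_B=0$, then $f\in\Theta_B$ by Lemma A.2(b), and Lemma A.3 applies. In any case, bounding $\ell_f$ as in that lemma shows that $F_{B,\pi}$ and $\Phi_B(\pi,f)$ both lie in $[0,\ a^2\sqrt n+lnW_B/\varepsilon]$. By Lemma A.2(a),
$$E\sum_B\big(a^2\sqrt{n_B}+l\,n_BW_B/\varepsilon\big)I(W_B>0)=o_\varepsilon(1)N\Delta.\tag{A.6}$$
Together these bounds give $E\max_\pi|\sum_Bu_{B,\pi}(y_B)-\Phi(\pi)|=o_\varepsilon(1)N\Delta$. The lemma follows from the definition of $\hat\pi$. □

*Proof of Theorem 5.1.* By Lemma A.2, the expected sum of the gaps $\bar g_i$ over the pulls of Step 2 in $B$ is at most
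$$\varepsilon E\Big[\sum_ib_i(g_i+W)+n(2\alpha_S+W)\Big]\le C\varepsilon^{1/4}\sqrt n.$$
The same bound holds for Step 1. By (4.3), (4.4) and (A.4), these two steps have expected regret at most $C\varepsilon^{1/4}N\Delta+2\varepsilon N\omega_{\hat j}=o_\varepsilon(1)N\Delta$.

Let $\pi^\circ$ minimize $R_N(\pi,f)$ over $\mathcal L_N(th)$, which we may assume nonempty. It is a candidate because $\tau\ge t$. We now show that
$$E\Phi(\hat\pi)\le R_N(\pi^\circ,f)+o_\varepsilon(1)N\Delta.\tag{A.7}$$
By (4.3) and (A.4),
$$\Phi(\pi_\emptyset)\le\big((1/\delta+C_0)\tau^{-d/2}+o_\varepsilon(1)\big)N\Delta.\tag{A.8}$$

*Case 1: $\tau>\varepsilon^{-4}$.* By (4.4), (A.4) and the limits on the numbers of pulls, every candidate satisfies
$$\Phi(\pi)\le\frac2\varepsilon\sum_B\sum_ib_i(g_i+W_B)+2N\omega_{\hat j}+C_0\sum_B\sqrt{n_B}.$$
Since $\tau^{-d/2}\le\varepsilon^2$, the right side has expectation $o_\varepsilon(1)N\Delta$.

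*Case 2: $\delta^{-4}<\tau\le\varepsilon^{-4}$.* Now $\tau^{-d/2}\le\delta^2$. Lemma A.4 and (A.8) give $E\Phi(\hat\pi)=o_\varepsilon(1)N\Delta$.

*Case 3: $\tau\le\delta^{-4}$.* If $R_N(\pi^\circ,f)\ge2N\Delta/\delta$, then Lemma A.4 and (A.8) give (A.7). Suppose otherwise. Let $R_B$ be the expected regret of $\pi^\circ$ in $B$ over $N$ rounds without switching, and consider a bin with $W_B=0$.

By (A.5), the oscillation on $B$ is at most $C(\varepsilon n)^{-1/2}$. By Lemma A.2(b) and (A.2), an eliminated arm therefore has gap at least $g_i/16$ throughout $B$. If such an arm causes the switch, $\pi^\circ$ has already incurred regret at least
$$\lfloor b_i/\varepsilon\rfloor g_i/16\ge\sqrt n/(20\varepsilon).$$
A survivor can cause the switch only after more than $2n$ arrivals. By Markov's and Chernoff's inequalities,
$$P_f(\text{switch})\le20\varepsilon R_B/\sqrt n+e^{-n/3}.$$
Since $nA_B(f)+C_0\sqrt n\le C\sqrt{n/\varepsilon}$, we obtain
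$$\Phi_B(\pi^\circ,f)\le(1+C\sqrt\varepsilon)R_B+o(\sqrt n).$$
Sum over the bins, using (A.6) for those with $W_B>0$. As $\sqrt\varepsilon/\delta\to0$, this gives $E\Phi(\pi^\circ)\le R_N(\pi^\circ,f)+o_\varepsilon(1)N\Delta$. Lemma A.4 now yields (A.7).

Hence for each integer $t$ there are $\varepsilon^{(t)}\le1/t$ and $N_t$ such that, with $\varepsilon=\varepsilon^{(t)}$,
$$R_N(\hat\eta,f)\le\min_{\pi\in\mathcal L_N(th)}R_N(\pi,f)+N\Delta/t$$
for all $N\ge N_t$, $\kappa\in[1/t,1]$ and $f\in\mathcal F(\kappa,t)$. Take $N_t$ strictly increasing and set $\varepsilon_N=\varepsilon^{(t)}$ for $N_t\le N<N_{t+1}$. Any fixed $(\kappa,\rho,H)$ is covered for all large $t$. □

### A.3. Proofs of Proposition 5.1 and Theorem 5.2

Constants may now depend on $\kappa$ and $\rho$. By Pinsker's inequality, every rule satisfies, for reward vectors bounded by $w$,
$$|R_N(\eta,f)-R_N(\eta,f')|\le CN^{3/2}\max_i\sup|f_i-f'_i|.\tag{A.9}$$

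The upper bound in (2.1) is attained by the basic rule on bins of width about $h$. For the lower bound, let $f_2=\dots=f_l=0$, and let $f_1(x)=\pm c_1\operatorname{dist}(x,\partial B)^\kappa$ on each such bin $B$, with independent uniform signs. For small $c_1$ this lies in $\mathcal F(\kappa,\rho)$, and changing one sign changes the law of the data by at most $1/2$ in total variation. Each arrival in the central half of a bin then costs at least $c\Delta$ in expectation.

*Proof of Proposition 5.1.* Let $M$ be a large constant, and take $N$ large given $M$. Below, $C$ and $c$ do not depend on $M$ or $f$. Let $2^{-j}$ be the largest dyadic width not exceeding $M^{5/(2\kappa)}h$. On $B\in\mathcal B_j$ each $f_i$ oscillates by at most $\rho M^{5/2}\Delta$, and $n=NP_X(B)\asymp M^{5d/(2\kappa)}\Delta^{-2}$.

For a set of arms $\mathcal S$ and a center $f^0$, let $\mathcal G_B(\mathcal S,f^0,r)$ be the set of $(f'_i)_{i\in\mathcal S}$ on $B$ that are $(\kappa,\rho)$-Hölder, bounded by $w$, and uniformly within $r$ of $f^0$. In the *bin game* on this class there are $N$ rounds, only the arrivals in $B$ are played, and only the arms in $\mathcal S$ exist.

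Fix $f\in\mathcal F(\kappa,\rho)$. Call $\mathcal S$ *admissible* for $B$ if it contains an arm $i_0$ with $f_{i_0}-f_i\ge2M\Delta$ on $B$ for all $i\notin\mathcal S$. Let $r_B$ be the largest minimax regret of the bin game on $\mathcal G_B(\mathcal S,f,2M\Delta)$, over admissible $\mathcal S$. We construct a $j$-local rule $\pi$, not depending on $f$, and show that
$$R_N(\pi,f)\le\sum_Br_B+CM^{-1/4}N\Delta,\qquad\sum_Br_B\le R_N^*+CM^{-1/4}N\Delta.\tag{A.10}$$
These bounds imply the proposition.

**The first bound.** In each bin, $\pi$ has three parts.

(i) Run Step 1, with $\varepsilon$ chosen by (A.2) so that $(8\rho+8)M^{5/2}\Delta\le\alpha_S\le CM^{5/2}\Delta$. This $\varepsilon$ is a constant times a power of $1/M$, and $\varepsilon\le CM^{-5}$. By Lemma A.2, the expected regret is at most
$$C\varepsilon^{1/4}\sqrt n+2\varepsilon n\rho M^{5/2}\Delta\le CM^{-1/4}n\Delta.$$
The survivors $\mathcal S$ have gaps at most $CM^{5/2}\Delta+W$ throughout $B$. If $W=0$, the eliminated arms have $\bar g_i\ge\alpha_S/4\ge(2\rho+2)M^{5/2}\Delta$, so $\mathcal S$ is admissible.

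(ii) For $\lfloor M^{-11/4}N\rfloor$ rounds pull uniformly random survivors. The expected regret is at most $CM^{-1/4}n\Delta$. Form histogram estimates $\hat f_i$, $i\in\mathcal S$, with the largest dyadic width not exceeding $(M/(2\rho))^{1/\kappa}h$. Their bias is at most $M\Delta/2$. The bin has at most $CM^{3d/(2\kappa)}$ cells. With probability $1-o(1)$, each cell has at least $cM^{d/\kappa-11/4}\Delta^{-2}$ observations of each survivor. Since $d/\kappa\ge1$,
$$P\Big(\max_{i\in\mathcal S}\sup_B|\hat f_i-f_i|>M\Delta\Big)\le CM^{3d/(2\kappa)}e^{-cM^{1/4}}+o(1).$$

(iii) For the remaining rounds use a rule within 1 of minimax for the bin game on $\mathcal G_B(\mathcal S,\hat f,M\Delta)$. If this class is empty, pull any survivor.

Suppose $W=0$ and the histograms are accurate to $M\Delta$. Then the class in (iii) contains $f$ and is contained in $\mathcal G_B(\mathcal S,f,2M\Delta)$, so part (iii) costs at most $r_B+1$. Otherwise it costs at most $n(CM^{5/2}\Delta+W)$. By Lemma A.2(a) and the last display, this event contributes at most $CM^{-1/4}n\Delta$ in expectation. The number of bins is at most $h^{-d}=o(N\Delta)$. Summing proves the first bound in (A.10).

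**The second bound.** For each $B$ choose an admissible $\mathcal S_B$ attaining $r_B$. The corresponding class is totally bounded. By the analogue of (A.9) for the bin game, it has a finite subset with minimax regret at least $r_B-1$. The risk vectors of randomized rules on this subset form a convex set. The separating hyperplane theorem therefore gives a prior on it with Bayes regret at least $r_B-1$. Draw $f^B$ from these priors, independently over bins.

We glue these draws to the common center $f$. Let $v=M^{5/(4\kappa)}h$. For $x\in B$ put $\chi(x)=\min\{1,\operatorname{dist}(x,\partial B)/v\}$ and
$$f_i^\circ=f_i+\chi\,(f_i^B-f_i)\quad(i\in\mathcal S_B),\qquad f_i^\circ=f_i\quad(i\notin\mathcal S_B).$$
Let $r=\|x-x'\|$. If $x,x'$ are in the same bin, then $|\chi(x)-\chi(x')|\le(r/v)^\kappa$, and a convex combination of $f_i$ and $f_i^B$ with fixed weights is $(\kappa,\rho)$-Hölder. If they are in different bins, then $\chi(x),\chi(x')\le(r/v)^\kappa$. In both cases
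$$|f_i^\circ(x)-f_i^\circ(x')|\le\rho r^\kappa+4M\Delta(r/v)^\kappa=(\rho+4M^{-1/4})r^\kappa.$$
Also $|f_i^\circ|\le w$. Hence $qf^\circ\in\mathcal F(\kappa,\rho)$, where $q=\rho/(\rho+4M^{-1/4})$.

Any rule $\eta$ for the whole problem now yields a rule for the bin game in $B$. This rule may use $f$, which is the known center of the class. It simulates the other bins from their priors. When $\eta$ asks for arm $i$ at $x\in B$, it acts as follows, with $Z$ a fresh standard normal variable.

* If $i\in\mathcal S_B$, pull $i$, observe $Y$, and report $q\{f_i(x)+\chi(x)(Y-f_i(x))\}+\sqrt{1-q^2\chi(x)^2}\,Z$.
* If $i\notin\mathcal S_B$, pull $i_0$ and report $qf_i(x)+Z$.

Then $\eta$ sees exactly the problem $qf^\circ$. Admissibility gives $f^\circ_{i_0}\ge f^\circ_i$ for $i\notin\mathcal S_B$. For arms in $\mathcal S_B$, the functions $f^\circ$ and $f^B$ differ by at most $2M\Delta\,I(\chi<1)$. So the regret of this round in the bin game is at most
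$$\max_kf^\circ_k(x)-f_i^\circ(x)+4M\Delta\,I(\chi(x)<1).$$
Finally, $P_X(\chi<1)\le Cv2^j\le CM^{-5/4}$. Taking expectations and summing over bins,
$$\sum_B(r_B-1)\le q^{-1}\sup_{f'\in\mathcal F(\kappa,\rho)}R_N(\eta,f')+CM^{-1/4}N\Delta.$$
Taking the infimum over $\eta$ and using (2.1) proves the second bound in (A.10). □

*Proof of Theorem 5.2.* Let $\kappa'\in(0,1]$ and $\rho'\in(0,N]$ range over multiples of $N^{-3}$, and let $0\le j\le\log_2N$. For each triple, put in the library a $j$-local rule whose maximal regret over $\mathcal F(\kappa',\rho')$ is within 1 of the infimum among $j$-local rules. Add the user's library, if there is one. The size condition of Theorem 5.1 holds.

Fix $(\kappa,\rho)$ and take a nearest grid point $(\kappa',\rho')$. Then
$$\sup_{0\le r\le1}|\rho r^\kappa-\rho'r^{\kappa'}|=O(N^{-3}).$$
For $f\in\mathcal F(\kappa,\rho)$, the functions $\inf_{x'}\{f_i(x')+\rho'\|x-x'\|^{\kappa'}\}$ form an element of $\mathcal F(\kappa',\rho')$ within $O(N^{-3})$ of $f$. The same holds with the two classes exchanged. By (A.9), the maximal regrets of any rule over the two classes differ by $o(1)$.

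Let $\beta>0$, and take $H$ from Proposition 5.1. For large $N$, the set $\mathcal L_N(Hh)$ then contains a rule with maximal regret at most $R_N^*+\beta N\Delta+2$ over $\mathcal F(\kappa,\rho)$. By Theorem 5.1,
$$\sup_{f\in\mathcal F(\kappa,\rho)}R_N(\hat\eta,f)\le R_N^*+(\beta+o(1))N\Delta.$$
Divide by $R_N^*\asymp N\Delta$ and let $\beta\to0$. The ratio is at least one by definition. □
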